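\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}

\title{Learning Mixed Membership Mallows Models\\ from One Comparison per User, without Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mixed Membership Mallows Model (M4) explains pairwise comparisons of $Q$ items by $K$ shared Mallows components. The known guarantee for learning it requires approximately separable components, a prior of full rank, and two comparisons per user. We show that none of these is needed when the dispersions are distinct and $Q$ is large in terms of $K$. For \emph{every} choice of reference rankings and \emph{every} prior, one comparison per user identifies all rankings, dispersions and mean weights. For fixed $K$, with weights and dispersion gaps bounded below and dispersions bounded away from $0$ and $1$, we recover the rankings exactly from $O(Q^2\log Q)$ users, which is optimal. Equal dispersions can destroy identifiability for any number of comparisons per user. Under a full-rank prior, we show that this happens only if two components share both their dispersion and a rigid piece of their ranking of linear size. The proofs treat each pairwise marginal as a Diophantine equation and count its solutions by the Pila--Wilkie theorem.
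\end{abstract}

\section{Introduction}
Clicks and purchases reveal the preferences of a heterogeneous population a few comparisons at a time. \citet{ding15} proposed the Mixed Membership Mallows Model (M4) for such data. The population shares $K$ Mallows components, each with its own reference ranking and dispersion, and each user mixes them with personal weights. They gave an algorithm for \emph{approximately separable} instances, in which every component has a novel pair, that is, a comparison outcome that the other components rarely produce. They argued that this structure is inevitable when there are many items and few components, by proving it for uniformly random rankings.

The rankings of a real population need not resemble independent random ones, and a component that is a compromise between others may have no novel pair. We ask whether a large number of items makes M4 learnable for \emph{all} reference rankings.

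Our main contribution is an affirmative answer whenever the dispersions are distinct. Moreover, the comparisons of a user need not be linked to one another. The table of population-wide win rates already determines every component (Theorem~\ref{thm:id}). It does so with an entrywise error tolerance that is independent of $Q$ (Theorem~\ref{thm:stable}), and it can be decoded in time proportional to its size. The resulting sample complexity has the optimal order $Q^2\log Q$ (Theorems~\ref{thm:learn} and~\ref{thm:lower}). Since only one comparison per user is used, these results apply equally to ordinary mixtures of Mallows models.

The main technical idea is to replace novel pairs by \emph{novel distances}. The probability that a Mallows component inverts two items depends on their distance in its reference ranking. We prove that, for most primes $p$, the pairs at distance $p$ in the noisiest component can be recognized from their win rates, up to one harmless ambiguity, whatever the other components do. Every ranking has pairs at distance $p$, so no assumption on the rankings arises. Three such primes determine the noisiest ranking, which we then subtract.

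Our results concern fixed $K$. Their constants are very large and not explicit, and we do not claim that the algorithm is practical.

\subsection{Related work}
\begin{table}[t]
\centering\small
\caption{Guarantees for recovering several latent rankings.}
\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Method}&\textbf{Data per user}&\textbf{Reference rankings}&\textbf{Dispersions}\\\hline
This paper&one comparison&arbitrary&separated\\\hline
\citet{ding15}&two comparisons&approx.\ separable&general\\\hline
\citet{farias09}&one comparison&separable; generic weights&zero\\\hline
\citet{awasthi14}&full ranking&arbitrary, $K=2$&general\\\hline
\citet{liu18}&full ranking&arbitrary&general\\\hline
\citet{mao22}&full ranking&arbitrary&common, known\\\hline
\citet{mao22}&$\lfloor\log_2K\rfloor+1$ comparisons&arbitrary&zero\\\hline
\end{tabular}
\end{table}

Mixtures of Mallows models were fitted to pairwise data by \citet{lu11}, without recovery guarantees. From full rankings, \citet{awasthi14} learned two components and \citet{liu18} learned any fixed number. The result closest to ours is Theorem~1.4 of \citet{liu18}. It assumes separated dispersions, as we do, and has complexity polynomial in $Q$ of degree independent of $K$. The plan of removing one component at a time also appears in that paper. Their dependence on $K$ and on the separation is better than ours, but their tests use joint statistics of many items in one sampled ranking.

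For noiseless mixtures, \citet{mao22} proved that groups of $\lfloor\log_2K\rfloor+1$ comparisons are necessary and sufficient in the worst case. Our results show that this barrier disappears when the noise levels differ. \citet{zhang22} proved generic identifiability for two-component mixtures of score-based models such as Bradley--Terry--Luce. Theorem~\ref{thm:id}(a) excludes no parameters other than ties among the dispersions. Table~\ref{tab} compares the settings.

\textbf{Connection to separable topic discovery:} \citet{ding15rank,ding15} reduce ranking models to topic models and use anchor-word geometry \citep{arora13}. These methods are polynomial in $K$, which ours is not. On the other hand, the number of comparisons required by Theorem~2 of \citet{ding15} is at least of order $Q^{12}$, because its parameter $\eta$ is at most $1/(Q(Q-1))$.

\textbf{Counting methods:} We combine the counting theorem of \citet{pw06} with the transcendence theorem of \citet{ax71}, following a strategy introduced in Diophantine geometry by \citet{pz08}. We know of no earlier use of it for mixture models.

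Section~\ref{sec:model} recalls the model. Section~\ref{sec:arith} establishes identifiability and stability. Section~\ref{sec:alg} gives the algorithm and the complexity bounds. The longer proofs are in the appendices.

\section{Mixed Membership Mallows Model}\label{sec:model}
A ranking $\sigma$ gives item $i\in[Q]$ the position $\sigma(i)$. The Mallows component $(\sigma,\phi)$ gives a ranking $\tau$ probability proportional to $\phi$ raised to the Kendall distance between $\tau$ and $\sigma$. Throughout, $0<\phi<1$.

An M4 consists of components $(\sigma_k,\phi_k)$, $k\le K$, and a prior on the probability simplex. Each of $M$ independent users draws weights $\theta$ from the prior and then makes $N$ conditionally independent comparisons. For each comparison, the user receives a pair from a distribution $\mu$, draws $k$ from $\theta$, and orders the pair by a fresh ranking from component $k$. We put $a=\mathbb E\theta$ and $R=\mathbb E\theta\theta^\top$. We assume that all $a_k>0$ and that every pair has probability at least $\mu_{\min}>0$.

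\medskip\noindent\textbf{Reduction to a Diophantine equation.}
For nonzero integers $d$ define
\begin{equation}\label{eq:g}
g_\phi(d)=\sgn(d)\bigl(1-2h_\phi(|d|)+2h_\phi(|d|+1)\bigr),\qquad h_\phi(x)=\frac{x\phi^x}{1-\phi^x},
\end{equation}
and let $g_\phi(\pm\infty)=\pm1$. Code a comparison of $(i,j)$ as $+1$ if $i$ wins and $-1$ otherwise. By the formula of \citet{mallows57} (see also \citealp[Section~1.3]{mao22}), its mean under $(\sigma,\phi)$ is
\[
S(\sigma,\phi)_{ij}=g_\phi(\sigma(j)-\sigma(i)).
\]
Write $S_k=S(\sigma_k,\phi_k)$. The law of one comparison determines $\bar S=\sum_ka_kS_k$. For $\omega=(a,\phi)$, put
\[
F_\omega(d_1,\dots,d_K)=\sum_ka_kg_{\phi_k}(d_k).
\]
Then $\bar S_{ij}=F_\omega(d)$ with $d_k=\sigma_k(j)-\sigma_k(i)$. Two models with the same $\bar S$ therefore give an integer solution of $F_\omega(d)=F_{\omega'}(d')$ for every pair of items.

Let $H(y)=y/(e^y-1)$, which is positive, decreasing and convex on $(0,\infty)$. With $b=\log(1/\phi)$ we have $h_\phi(x)=H(bx)/b$.

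\begin{proposition}\label{prop:basic}
(a) The matrix $S(\sigma,\phi)$ determines $(\sigma,\phi)$.
(b) If $\phi\le1-1/L$, then
\[
|g_\phi(d)-\sgn d|\le4L^2e^{-|d|/(2L)}\qquad\text{and}\qquad|\partial_\phi g_\phi(d)|\le16L^2 .
\]
\end{proposition}
\begin{proof}
For $d>0$ we have $g_\phi(d)=1+2\int_d^{d+1}H'(bx)\,dx\ge g_\phi(1)=(1-\phi)/(1+\phi)>0$. This gives (a). The first bound in (b) follows from $2h_\phi(x)\le2Lxe^{-x/L}\le4L^2e^{-x/(2L)}$. For complex $|z|\le1-1/(2L)$ and integers $x\ge1$, we have $|h_z(x)|\le h_{|z|}(1)\le2L$. Cauchy's estimate gives $|\partial_\phi h_\phi(x)|\le4L^2$.
\end{proof}

The integral formula also shows that $g_\phi(d)$ is monotone in $\phi$. So if three components with distinct dispersions share a ranking, the middle one is never the most likely source of an outcome. Such a model is not $\lambda$-approximately separable in the sense of \citet{ding15} for any $\lambda<1$, yet our results cover it.

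Some assumption is necessary. The next example builds on the observation, due to \citet{awasthi14}, that a ranking and its reverse cancel in pairwise data.

\begin{proposition}\label{prop:counter}
Let $Q\ge4$ and $\phi\in(0,1)$. Among models whose dispersions all equal $\phi$, there are
(a) two models with $K=2$, different rankings, and the same law for $N=1$; and
(b) two models with $K=3$, different rankings, full-rank $R$, and the same law for every $N$.
\end{proposition}
\begin{proof}
Consider the rankings that begin with $1234$, $4321$, $1324$ or $4231$ and continue with $5,\dots,Q$. Then
\[
S_{1234}+S_{4321}=S_{1324}+S_{4231}.
\]
Indeed, both sides vanish on pairs inside $\{1,2,3,4\}$, and each item occupies the same two positions on both sides. This proves (a). The four matrices are the vertices of a nondegenerate parallelogram, so the triangles $\{1234,1324,4321\}$ and $\{1234,1324,4231\}$ overlap in a region of positive area. In each of the two models, let $\theta$ be the barycentric coordinates of a uniform point of the overlap. Both priors have full rank, and $\sum_k\theta_kS_k$ has the same law under both.
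\end{proof}

\section{An Arithmetic Approach}\label{sec:arith}
Let $\Z_T=\{\pm1,\dots,\pm T,\pm\infty\}$ and $\Z_\infty=\bigcup_T\Z_T$. We study the solutions of
\begin{equation}\label{eq:rel}
\sum_{k=1}^nc_kg_{\phi_k}(d_k)=0 .
\end{equation}
Different dispersions can cancel. For example, $2g_{\phi^2}(d)=g_\phi(2d)+g_\phi(2d+1)$ for all $d\ge1$, because the terms in \eqref{eq:g} telescope. The real parameters can also be tuned to create accidental solutions. We show that accidents are rare, uniformly in the parameters.

\subsection{Novel Distances}
Put $b_k=\log(1/\phi_k)$. With each finite $d_k$ we associate two \emph{nodes} $(k,\iota)$, $\iota\in\{0,1\}$. The node $(k,\iota)$ has
\[
\text{\emph{exponent} }\ |d_k|+\iota,\qquad\text{\emph{location} }\ b_k(|d_k|+\iota),\qquad\text{\emph{charge} }\ (-1)^\iota\sgn(d_k)\,c_k/b_k .
\]
In these terms \eqref{eq:rel} reads
\begin{equation}\label{eq:nodes}
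\sum_{\text{nodes}}\text{charge}\cdot H(\text{location})=\tfrac12\sum_kc_k\sgn(d_k).
\end{equation}

\begin{lemma}\label{lem:count}
For every $n$ and $\epsilon>0$ there is $C=C(n,\epsilon)$ with the following property. For all $c\in\R^n$, $\phi\in(0,1)^n$ and $T\ge1$, there is a set $E$ of at most $CT^\epsilon$ integers such that, in every solution $d\in\Z_T^n$ of \eqref{eq:rel}, the total charge at the location of any node with exponent outside $E$ is zero.
\end{lemma}

The proof is in Appendix~\ref{app:count}. At a prime distance, the noisiest component cannot telescope against less noisy ones.

\begin{lemma}\label{lem:prime}
Let $\omega=(a,\phi)$ and $\omega'=(a',\phi')$ each have $k$ positive weights and $k$ strictly decreasing dispersions, with $\phi_1\ge\phi_1'$. For all but $O_{k,\epsilon}(T^\epsilon)$ primes $p\le T$, the following holds. If $d,d'\in\Z_T^k$, $d_1=p$ and $F_\omega(d)=F_{\omega'}(d')$, then
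\[
(a_1',\phi_1')=(a_1,\phi_1)\qquad\text{and}\qquad d_1'\in\{p,1-p\}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:count} with coefficients $(a,-a')$, and discard the primes in $E$. Also discard any prime that is the reduced denominator of one of the ratios $b_1/b_l$ or $b_1/b_l'$. This removes at most $2k$ more.

For a remaining $p$, the node $(1,0)$ has charge $a_1/b_1\ne0$. So another node lies at its location: $b_1p=bx$, where $x$ is the exponent of that node and $b\ge b_1$. If $b>b_1$, then $b_1/b=x/p$ with $1\le x<p$, which we have excluded. Thus $b=b_1$ and $x=p$. The node therefore belongs to the first component of $\omega'$, and it is the only other node at this location. Hence $\phi_1'=\phi_1$, $|d_1'|+\iota=p$ and $a_1=(-1)^\iota\sgn(d_1')a_1'$. Since the weights are positive, the claim follows.
\end{proof}

The ambiguity between $p$ and $1-p$ is resolved by using several primes. The argument is a periodicity argument in the style of \citet{fw65}.

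\begin{lemma}\label{lem:three}
Let $\cP$ be a set of three primes, each at most $Q/3$. Suppose that $\sigma'(j)-\sigma'(i)\in\{p,1-p\}$ whenever $\sigma(j)-\sigma(i)=p\in\cP$. Then $\sigma'=\sigma$.
\end{lemma}
\begin{proof}
For distinct primes $p,q$, the map
\begin{equation}\label{eq:cycle}
x\mapsto x+p\quad(x\le q),\qquad x\mapsto x-q\quad(x>q)
\end{equation}
is addition of $p$ modulo $p+q$, so it is a single cycle on $[p+q]$. Hence any interval of at least $p+q$ integers is connected by steps $\pm p,\pm q$.

Let $\cP=\{p,q,r\}$, $f=\sigma'\circ\sigma^{-1}$ and $u_p(x)=f(x+p)-f(x)$ for $x\in[Q-p]$. Then
\[
u_p(x+q)-u_p(x)=u_q(x+p)-u_q(x).
\]
The left side lies in $\{0,\pm(2p-1)\}$ and the right side in $\{0,\pm(2q-1)\}$, so both vanish. Thus $u_p$ has period $q$, and likewise period $r$. As $Q-p\ge q+r$, it is constant. The same holds for $u_q$. Summing the increments of $f$ around \eqref{eq:cycle} gives $qu_p=pu_q$. So $p$ divides $u_p$, which forces $u_p=p$ and $u_q=q$. Therefore $f(x)-x$ is constant, and the permutation $f$ is the identity.
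\end{proof}

\subsection{Inevitability of Identifiability}
\begin{definition}
Two components $k\ne l$ are \emph{$\alpha$-twins} if $\phi_k=\phi_l$ and one of the functions $\sigma_k-\sigma_l$, $\sigma_k+\sigma_l$ is constant on a set of more than $\alpha Q$ items.
\end{definition}

\begin{theorem}\label{thm:id}
For every $K$ there are $Q_0(K)$ and $\alpha(K)>0$ such that the following holds for every M4 with $K$ components and $Q\ge Q_0$ items. Uniqueness is up to relabeling, among all M4 with at most $K$ components.
\begin{enumerate}
\item[(a)] If the dispersions are distinct, the law of one comparison per user determines all $(\sigma_k,\phi_k,a_k)$.
\item[(b)] If $R$ has full rank and there are no $\alpha$-twins, the law of two comparisons per user determines all $(\sigma_k,\phi_k,a_k)$ and $R$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:id}. The threshold $Q_0$ does not depend on the weights or the dispersions. By Proposition~\ref{prop:counter}(a), with common components added to both models, part (a) is sharp: a vector of dispersions guarantees identifiability from one comparison, for all rankings and priors, if and only if its entries are distinct.

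Part (b) covers independent uniform rankings with any dispersions, with probability $1-O_K(1/Q)$. Indeed, two such rankings give the same absolute distance to at most $Q$ pairs in expectation, while twins do so for $\Omega(\alpha^2Q^2)$ pairs.

We have no explicit value for $Q_0(K)$. For almost all parameters, however, linearly many items are enough.

\begin{proposition}\label{prop:generic}
If $Q\ge2K+2$, the conclusion of Theorem~\ref{thm:id}(a) holds for all reference rankings and Lebesgue-almost every $(a,\phi)$.
\end{proposition}

This is within two of the truth. When the rankings coincide, $\bar S$ has $Q-1$ free entries and there are $2K-1$ parameters, so $Q\ge2K$ is necessary.

\subsection{Robust Novel Distance Detection}\label{sec:robust}
Theorem~\ref{thm:id} uses distances as large as $Q$, whose effect on $\bar S$ is exponentially small. For learning we need novel distances of bounded size that tolerate errors.

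\begin{definition}
For an integer $L\ge2$, let $\Theta_k(L)$ be the set of $(a,\phi)\in\R^{2k}$ with
\[
2^{-L}\le a_l\le1,\qquad\phi_1\le1-1/L,\qquad\phi_l-\phi_{l+1}\ge2^{-L}\qquad(l\le k,\ \phi_{k+1}:=0).
\]
An M4 is \emph{$L$-regular} if $(a,\phi)\in\Theta_K(L)$ after sorting its components by dispersion.
\end{definition}

Every M4 with distinct dispersions is $L$-regular for all large $L$. Weights in $\Theta_k(L)$ need not sum to one. Put $A=(4K+4)^{2K}$.

\begin{lemma}\label{lem:robust}
There is an integer $D_*=D_*(K)\ge18K$ with the following property. Let $k\le K$, let $D\ge D_*$ be an integer, and let $\omega,\omega'\in\Theta_k(D)$ with $\phi_1\ge\phi_1'$. Then there are three primes $p\le D$ such that, whenever $d,d'\in\Z_\infty^k$, $d_1=p$ and $|F_\omega(d)-F_{\omega'}(d')|\le2^{-D^A}$, we have
\[
\|(a_1,\phi_1)-(a_1',\phi_1')\|_2<2^{-D}\qquad\text{and}\qquad d_1'\in\{p,1-p\}.
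\]
\end{lemma}

The proof, in Appendix~\ref{app:robust}, moves the parameters until many approximate solutions become exact. This works because Lemma~\ref{lem:prime} is uniform in the parameters.

Given $K$ and $L$, define
\[
D_K=\max(L,D_*),\qquad D_{k-1}=D_k^{2A}\quad(k=K,\dots,1),\qquad\gamma=2^{-D_0}.
\]
Note that $D_0\le L^{O_K(1)}$ and that $\gamma$ does not depend on $Q$.

\begin{theorem}\label{thm:stable}
Let $Q\ge3D_1$ and $(a,\phi),(a',\phi')\in\Theta_K(L)$. If rankings $\sigma_k,\sigma_k'$ satisfy
\[
\Bigl\|\sum_ka_kS(\sigma_k,\phi_k)-\sum_ka_k'S(\sigma_k',\phi_k')\Bigr\|_\infty\le\gamma
\]
in the entrywise norm, then $\sigma_k=\sigma_k'$ and $|a_k-a_k'|,|\phi_k-\phi_k'|\le2^{-D_k}\le2^{-L}$ for every $k$.
\end{theorem}
\begin{proof}
Suppose the claim holds for all indices below $k$. By Proposition~\ref{prop:basic}(b), the sums over the indices $l\ge k$ differ entrywise by at most
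\[
\gamma+17KL^2\,2^{-D_{k-1}}\le D_k^3\,2^{-D_k^{2A}}\le2^{-D_k^A}.
\]
Their parameters lie in $\Theta_{K-k+1}(D_k)$, and by symmetry we may assume $\phi_k\ge\phi_k'$. Apply Lemma~\ref{lem:robust} with $D=D_k$ to all pairs whose distance in $\sigma_k$ is one of its three primes. This bounds the parameter differences, and Lemma~\ref{lem:three} gives $\sigma_k=\sigma_k'$.
\end{proof}

\section{Algorithm and Complexity Bounds}\label{sec:alg}
Algorithm~\ref{alg:main} enumerates the continuous parameters and the novel distances. The number of choices does not depend on $Q$. For each choice it decodes the rankings from the noisiest to the least noisy, and then checks the fit. The directed graph $G_p$ collects the pairs whose win rate is compatible with distance $p$. Algorithm~\ref{alg:thread} assembles a ranking from three such graphs.

\begin{algorithm}[ht]
\caption{M4 Estimation from Single Comparisons}\label{alg:main}
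\begin{algorithmic}[1]
\REQUIRE One comparison from each user; $K$; $L$
\STATE $\widehat S_{ij}\leftarrow$ the average of the observed $\pm1$ outcomes for $(i,j)$, or $0$ if there are none
\FORALL{$(a,\phi)\in\Theta_K(L)\cap\gamma^2\Z^{2K}$ and all sets $\cP_1,\dots,\cP_K$ of three primes at most $D_1$}
\STATE $Y\leftarrow\widehat S$
\FOR{$k=1,\dots,K$}
\STATE For $p\in\cP_k$, let $G_p$ contain $(i,j)$ if $|Y_{ij}-\sum_{l\ge k}a_lg_{\phi_l}(e_l)|\le\gamma$ for some $e_l\in\Z_{D_0^2}$ with $e_k=p$
\STATE $\tau_k\leftarrow\text{Assemble}(G_p:p\in\cP_k)$; on failure, go to the next choice in line 2
\STATE $Y\leftarrow Y-a_kS(\tau_k,\phi_k)$
\ENDFOR
\STATE If $\|Y\|_\infty\le\gamma/2$, return $(\tau_k,\phi_k,a_k)_{k\le K}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Assemble}\label{alg:thread}
\begin{algorithmic}[1]
\REQUIRE Directed graphs $G_p,G_q,G_r$ on the items
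\STATE Fail if an in-degree or out-degree in one of the graphs exceeds $2$
\FORALL{ways to put an item in position $1$ and fill the positions $[p+q]$ in the order \eqref{eq:cycle}, following an arc of $G_p$ forward at each step $+p$ and an arc of $G_q$ backward at each step $-q$}
\STATE For $x=p+q+1,\dots,Q$, put in position $x$ the unplaced out-neighbor in $G_p$ of the item in position $x-p$; discard the candidate unless there is exactly one
\STATE If the result is a ranking $\tau$, and $(i,j)\in G_s$ whenever $\tau(j)-\tau(i)=s\in\{p,q,r\}$, return $\tau$
\ENDFOR
\STATE Fail
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
For every $K$ there is $C=C(K)$ with the following property. Consider any $L$-regular M4 with $K$ components and $Q\ge L^C$ items, with arbitrary reference rankings and prior. If
\[
M\ge2^{L^C}\mu_{\min}^{-1}\log(Q/\delta)
\]
users make one comparison each, then with probability at least $1-\delta$ Algorithm~\ref{alg:main} returns every $\sigma_k$ exactly, and every $\phi_k$ and $a_k$ to within $2^{-L}$. It uses $O(M)+2^{L^C}Q^2$ arithmetic operations.
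\end{theorem}

The proof is in Appendix~\ref{app:learn}. For uniform $\mu$ and fixed $K,L,\delta$, both the number of users and the running time are $O(Q^2\log Q)$. This order is optimal, and a factor that grows as the dispersions approach one another is unavoidable.

\begin{theorem}\label{thm:lower}
For every $K$ there is $c>0$ such that the following holds for $0<\Delta\le1/(12K)$ and all $Q$ large in terms of $K$ and $\Delta$. Let $\mu$ be uniform, $\phi_k=\frac13-(k-1)\Delta$ and $a_k=2^{1-K}\binom{K-1}{k-1}$. An estimator that recovers arbitrary reference rankings with probability at least $1/2$, from one comparison per user, needs
\[
M\ge c\,\Delta^{-2(K-1)}Q^2\log Q .
\]
\end{theorem}

For fixed $K$, fixed weights and dispersions bounded away from $0$ and $1$, the upper bound is quasi-polynomial in the inverse gap $1/\Delta$, whereas the lower bound is polynomial. We leave open this gap, the true size of $Q_0(K)$, and finite-sample rates in the setting of Theorem~\ref{thm:id}(b).

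\appendix
\section{Proof for Lemma~\ref{lem:count}}\label{app:count}
We use two published results.

\medskip\noindent\textbf{Counting theorem} \citep{pw06}. \emph{Let $(X_s)$ be a family of subsets of $\R^m$ definable in the real field with exponentiation, and let $\epsilon>0$. There is a constant $C$, depending only on the family and $\epsilon$, such that every $X_s$ with no infinite semialgebraic subset has at most $CT^\epsilon$ integer points in $[-T,T]^m$, for all $T\ge1$.}

This is a special case of the version for families \citep[Theorem~2.4]{bvd22}. It applies because the real exponential field is o-minimal \citep{wilkie96}.

\medskip\noindent\textbf{Ax's theorem} \citep{ax71}. \emph{If $s\ge1$ and $u_1,\dots,u_s$ are analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants, then $\C(u_1,\dots,u_s,e^{u_1},\dots,e^{u_s})$ has transcendence degree at least $s+1$ over $\C$.}

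\medskip
For $m\ge1$, positive $b_1,\dots,b_m$, nonzero reals $w_1,\dots,w_m$ and any real $w_0$, let
\[
X=\Bigl\{x\in(0,\infty)^m:\ \sum_{r=1}^mw_rH(b_rx_r)=w_0,\quad b_1x_1,\dots,b_mx_m\text{ pairwise distinct}\Bigr\}.
\]
For each $m$ these sets form one definable family, with parameters $b$ and $w$.

\begin{proposition}\label{prop:noarc}
The set $X$ has no infinite semialgebraic subset.
\end{proposition}
\begin{proof}
Otherwise $X$ contains a nonconstant analytic semialgebraic arc $x(t)$. The functions $y_r=b_rx_r(t)$ are algebraic over $\R(t)$, positive, and pairwise distinct at every $t$. Absorb the terms with constant $y_r$ into $w_0$. At least one term remains, and we keep the notation $y_1,\dots,y_m$ for the remaining functions.

Modulo constants, the $y_r$ generate a finitely generated torsion-free abelian group. Choose integer combinations $u_1,\dots,u_s$ of them that form a basis. Then $y_r=\kappa_r+\langle n_r,u\rangle$ with $\kappa_r\in\R$ and $n_r\in\Z^s\setminus\{0\}$. The field $\C(y_1,\dots,y_m)$ contains the $u_j$ and has transcendence degree one. By Ax's theorem, the $e^{u_j}$ are algebraically independent over it. So the defining equation of $X$, with denominators cleared, gives an identity of Laurent polynomials in indeterminates $Z=(Z_1,\dots,Z_s)$:
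\[
\sum_rw_ry_r\prod_{r'\ne r}(e^{\kappa_{r'}}Z^{n_{r'}}-1)=w_0\prod_r(e^{\kappa_r}Z^{n_r}-1).
\]
Evaluate its coefficients at a point $t_0$, and write $\eta_r=y_r(t_0)$. Choose $\lambda\in\R^s$ with all $\nu_r=\langle n_r,\lambda\rangle$ nonzero, and substitute $Z_j=\exp(u_j(t_0)+\lambda_j\zeta)$. We obtain an identity of meromorphic functions of $\zeta\in\C$:
\[
\sum_r\frac{w_r\eta_r}{e^{\eta_r+\nu_r\zeta}-1}=w_0 .
\]
Let $\eta_1$ be the largest $\eta_r$. The first term has a pole at $\zeta=(2\pi\mathrm i-\eta_1)/\nu_1$. If term $r\ne1$ also had a pole there, real parts would give $\nu_r/\nu_1=\eta_r/\eta_1\in(0,1)$, and imaginary parts would give $\nu_r/\nu_1\in\Z$. So the pole is not cancelled, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The \emph{type} of a solution records the signs of the $d_k$, which of them are finite, and the partition of the nodes into blocks of equal location. The number of types is bounded in terms of $n$. For fixed $c$ and $\phi$, the type determines the total charge of each block and the right side of \eqref{eq:nodes}.

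Fix a type with $m\ge1$ blocks of nonzero total charge, and choose one node in each such block. By \eqref{eq:nodes}, the exponents of the chosen nodes form an integer point of $[1,T+1]^m$ in a set $X$ as above. This set is the same for all solutions of that type. By Proposition~\ref{prop:noarc} and the counting theorem, there are $O_{n,\epsilon}(T^\epsilon)$ such points. Let $E$ consist of their coordinates, over all types and all choices of nodes. Then every node in a block of nonzero total charge has its exponent in $E$.
\end{proof}

\section{Proof for Theorem~\ref{thm:id} and Proposition~\ref{prop:generic}}\label{app:id}
\begin{lemma}\label{lem:partner}
For every $n$ there is $\alpha_n>0$ such that the following holds for all $Q$ large in terms of $n$. Suppose $\sum_kc_kS(\sigma_k,\phi_k)=0$, where the sum has between $1$ and $n$ terms and all $c_k\ne0$. Let $\Gamma$ be a graph on the items with maximum degree at most $\alpha_nQ$. Then there is a pair $\{i,j\}\notin\Gamma$ on which every $k$ has a \emph{partner} $l\ne k$, meaning that
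\[
\phi_l=\phi_k\qquad\text{and}\qquad|\sigma_l(j)-\sigma_l(i)|=|\sigma_k(j)-\sigma_k(i)| .
\]
\end{lemma}
\begin{proof}
By Ramsey's theorem there is $\rho$ such that every coloring of the pairs of $\rho$ points with $(4n)^n$ colors has a monochromatic triangle. Put $\alpha_n=1/(2\rho)$. For a pair $i<j$ write $d_k=\sigma_k(j)-\sigma_k(i)$. Take $E$ from Lemma~\ref{lem:count} with $T=Q$ and $\epsilon=1/2$. Add to $\Gamma$ the pairs with $|d_k|+1\in E$ for some $k$. The degrees grow by at most $2n|E|=O_n(\sqrt Q)$, so for large $Q$ there is an independent set of $\rho$ items.

For every pair in this set and every $k$, the node $(k,1)$ shares its location with a node $(l,\iota)$, where $l\ne k$. That is,
\begin{equation}\label{eq:match}
b_k(|d_k|+1)=b_l(|d_l|+\iota).
\end{equation}
Color the pair by the signs of all the $d_k$ and by one such choice $(l,\iota)$ for each $k$. Take a monochromatic triangle $i<j<j'$. Since the signs agree, in every ranking the absolute distances of $(i,j)$ and $(j,j')$ add up to that of $(i,j')$. Add \eqref{eq:match} for the first two pairs and subtract it for the third. This gives $b_k=b_l\iota$. Hence $\iota=1$ and $b_l=b_k$, and \eqref{eq:match} gives $|d_l|=|d_k|$.
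\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}(a)]
Let a second model with at most $K$ components have the same $\bar S$. Apply Lemma~\ref{lem:partner} to the difference, with $n=2K$ and $\Gamma$ empty. The true dispersions are distinct, so each of them occurs in the second model. The two models thus have the same $K$ dispersions. Sort both in decreasing order.

There are $\Omega(Q/\log Q)$ primes up to $Q/3$. For large $Q$, three of them satisfy Lemma~\ref{lem:prime} with $T=Q$ and $\epsilon=1/2$. That lemma and Lemma~\ref{lem:three} give $a_1'=a_1$ and $\sigma_1'=\sigma_1$. Subtract this component from both models and repeat.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}(b)]
Put $\alpha=\alpha_{K+1}/K^2$. Let $\Gamma$ consist of the pairs on which two true components are partners. If $k,l$ are partners on $\{i,j\}$, then one of $\sigma_k\pm\sigma_l$ takes the same value at $i$ and $j$. As there are no twins, $\Gamma$ has maximum degree at most $K^2\alpha Q$. Lemma~\ref{lem:partner} then shows that $S_1,\dots,S_K$ are linearly independent.

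Let $V$ be the matrix with columns $(1,S_k)$. The law of two comparisons determines $VRV^\top$, which has rank $K$. If a second model gives the same law, its at most $K$ columns must be a basis of the column space of $V$. So each of its matrices has the form $S'=\sum_kc_kS_k$ with $\sum_kc_k=1$.

Apply Lemma~\ref{lem:partner} to this relation, omitting the zero coefficients. On the resulting pair, each $S_k$ with $c_k\ne0$ has $S'$ as its partner. Two such $k$ would be partners of each other, which is impossible outside $\Gamma$. Hence $S'=S_k$ for some $k$. By Proposition~\ref{prop:basic}(a) the components agree. Finally, $VRV^\top$ determines $R$, and $a=R\mathbf 1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
We adapt the classical tangent-space argument for secant varieties \citep[see][]{cc02}. Dots denote derivatives in the dispersion.

As a rational function of $\phi$, $g_\phi(d)$ has a pole at a primitive $(d+1)$-th root of unity, while $g_\phi(1),\dots,g_\phi(d-1)$ do not. These functions are therefore linearly independent, and each curve $\phi\mapsto S(\sigma,\phi)$ spans a space of dimension $Q-1$. Modulo any subspace of dimension at most $Q-3$, the curve does not lie on a line through the origin. So $S$ and $\dot S$ are independent modulo that subspace for some $\phi$. By induction, the $2K$ matrices $S_k,\dot S_k$ are independent for some, and hence almost all, $\phi\in(0,1)^K$. Call their span $\mathcal T(\phi)$.

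By scaling, we may drop the condition that the weights sum to one. Suppose that a different representation
\begin{equation}\label{eq:two}
\sum_{k\le K}a_kS_k=\sum_{l\le K'}a_l'S_l',\qquad K'\le K,
\end{equation}
exists on a set of $(a,\phi)$ of positive measure. There are finitely many choices of $K'$ and of the rankings $\sigma_l'$, and all conditions are semialgebraic. So for one such choice there is an open box of $(a,\phi)$ on which $\dim\mathcal T(\phi)=2K$ and a different representation $(a',\phi')$ can be selected smoothly.

Differentiating \eqref{eq:two} gives $\mathcal T(\phi)\subseteq\spn(S_l',\dot S_l')$. Thus $K'=K$ and the two spaces are equal. Since $2K<Q-1$, the curve $S(\sigma_l',\cdot)$ meets $\mathcal T(\phi)$ at finitely many parameters. By continuity, $\phi_l'$ does not depend on $a$. Differentiating \eqref{eq:two} in $a$ now shows that $\spn(S_k)=\spn(S_l')$. Write $S_l'=\sum_kc_k(\phi)S_k$ and differentiate in $\phi_k$:
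\[
c_k\dot S_k\equiv(\partial\phi_l'/\partial\phi_k)\,\dot S_l'\pmod{\spn(S_1,\dots,S_K)} .
\]
The $\dot S_k$ are independent modulo this span, so only one $c_k$ is nonzero. After relabeling, $a_k'S_k'=a_kS_k$ for every $k$. The signs give $\sigma_k'=\sigma_k$. The ratio $g_\phi(2)/g_\phi(1)=1+2\phi/(1+\phi+\phi^2)$ is strictly increasing on $(0,1)$, so $\phi_k'=\phi_k$ and then $a_k'=a_k$. The two representations coincide, a contradiction.
\end{proof}

\section{Proof for Lemma~\ref{lem:robust}}\label{app:robust}
We use one more published result.

\medskip\noindent\textbf{Gap theorem} \citep[Theorem~1]{jpt13}. \emph{Let $\Omega\subset\R^n$, $n\ge2$, be defined by $m$ inequalities $f_i\ge0$. Suppose that the $f_i$ and $P$ are integer polynomials of degree at most an even number $e$, with coefficients bounded in absolute value by $\Lambda\ge2n+2m$. Then the minimum of $P$ on a compact connected component of $\Omega$ is either zero or at least $(2^{4-n/2}\Lambda e^n)^{-n2^ne^n}$ in absolute value.}

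\medskip
In this appendix, implied constants depend only on $K$, and $D$ is large in terms of $K$. Suppose the lemma fails for $\omega,\omega'$. Then all but at most two primes $p\le D$ have a \emph{witness}: a pair $(d,d')$ that satisfies the hypotheses and violates the conclusion.

Let $\Omega$ be the set of points of $\Theta_k(D)^2$ with $\phi_1\ge\phi_1'$. If the given $(\omega,\omega')$ satisfies
\begin{equation}\label{eq:far}
(a_1-a_1')^2+(\phi_1-\phi_1')^2\ge4^{-D},
\end{equation}
add \eqref{eq:far} to the definition of $\Omega$. If it does not, every witness has $d_1'\notin\{p,1-p\}$. In both cases $\Omega\subset\R^{4k}$ is compact and contains $(\omega,\omega')$. It is defined by $O(1)$ inequalities of degree at most two, with integer coefficients of size $O(4^D)$.

\medskip\noindent\textbf{Step 1: a common scale.}
Let $B=4K+4$ and $T_s=D^{B^s}$ for $0\le s\le2K$, so that $T_{2K}=D^A$. A witness has $d_1\le T_0$ and at most $2K-1$ other coordinates. So one of the $2K$ intervals $(T_s,T_{s+1}]$ contains the absolute value of none of its coordinates. Hence there is a set $\cP$ of at least a constant times $D/\log D$ primes whose witnesses all avoid the same interval $(T,T^B]$, where $D\le T$ and $T^B\le D^A$.

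In these witnesses, replace every coordinate of absolute value above $T^B$ by $\pm\infty$, keeping its sign. We obtain vectors $d^p,d'^p\in\Z_T^k$ with $d_1^p=p$. By Proposition~\ref{prop:basic}(b),
\begin{equation}\label{eq:small}
|F_\omega(d^p)-F_{\omega'}(d'^p)|\le2^{-T^B}+8KD^2\exp\bigl(-T^B/(2D)\bigr)\le2^{-T^{4K+2}} .
\end{equation}

\noindent\textbf{Step 2: exact solutions.}
Regard $F_\omega(d^p)-F_{\omega'}(d'^p)$ as a rational function of the $4k$ parameters. Multiply it by one factor $1-\psi^x$ for each node, where $\psi$ is the dispersion variable of the node and $x$ is its exponent. There are at most $4K$ factors, and they take values in $(0,1]$ on $\Omega$. The product is an integer polynomial $P_p$ of degree $O(T)$ whose coefficients have total absolute value $O(T)$.

The polynomial $P=\sum_{p\in\cP}P_p^2$ has degree $O(T)$ and coefficients of size $O(T^3)$. By \eqref{eq:small}, $P(\omega,\omega')\le2^{-T^{4K+2}}$. By the gap theorem and $D\le T$, the minimum of $P$ on the component of $\Omega$ containing $(\omega,\omega')$ is either zero or at least $2^{-O(T^{4K+1})}$. So it is zero. Thus some $(\tilde\omega,\tilde\omega')\in\Omega$ satisfies
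\[
F_{\tilde\omega}(d^p)=F_{\tilde\omega'}(d'^p)\qquad\text{for all }p\in\cP .
\]

\noindent\textbf{Step 3: counting.}
Apply Lemma~\ref{lem:prime} to $\tilde\omega,\tilde\omega'$ with $\epsilon=1/(2A)$. It has $O(\sqrt D)$ exceptional primes, so some $p\in\cP$ is not exceptional. Then $(\tilde a_1,\tilde\phi_1)=(\tilde a_1',\tilde\phi_1')$, so \eqref{eq:far} was not among the constraints of $\Omega$. Also, the first coordinate of $d'^p$ lies in $\{p,1-p\}$. Being finite, it equals the coordinate $d_1'$ of the original witness. But in this case every witness has $d_1'\notin\{p,1-p\}$, a contradiction. \qed

\section{Analysis of Algorithm~\ref{alg:main}}\label{app:learn}
We prove Theorem~\ref{thm:learn}, taking $C$ large enough that $L^C\ge3D_1$.

\medskip\noindent\textbf{Sampling.}
By the Chernoff bound, a given pair is compared at least $M\mu_{\min}/2$ times, except with probability $e^{-M\mu_{\min}/8}$. Given the pairs, its outcomes are independent with mean $\bar S_{ij}$. Hoeffding's inequality and a union bound show that $\|\widehat S-\bar S\|_\infty\le\gamma/4$ with probability at least $1-\delta$, provided that $M\ge64\gamma^{-2}\mu_{\min}^{-1}\log(2Q^2/\delta)$. We assume this event.

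\medskip\noindent\textbf{Every output is correct.}
The matrix of an output model is within $\gamma/2$ of $\widehat S$, and hence within $\gamma$ of $\bar S$. Theorem~\ref{thm:stable} applies.

\medskip\noindent\textbf{There is an output.}
Round the true parameters down to multiples of $\gamma^2$, obtaining $(a^\circ,\phi^\circ)$. This point lies in $\Theta_K(L)$, because $2^{-L}$ is a multiple of $\gamma^2$. Since $17KL^2\gamma^2\le\gamma/4$, Proposition~\ref{prop:basic}(b) gives
\begin{equation}\label{eq:fit}
\Bigl\|\widehat S-\sum_ka_k^\circ S(\sigma_k,\phi_k^\circ)\Bigr\|_\infty\le\gamma/2 .
\end{equation}
Let $\omega_k=(a_l^\circ,\phi_l^\circ)_{l\ge k}$. Let $\cP_k$ be the primes given by Lemma~\ref{lem:robust} for $\omega=\omega'=\omega_k$ and $D=D_1$. We show by induction that this choice in line 2 yields $\tau_k=\sigma_k$.

At step $k$, \eqref{eq:fit} gives $|Y_{ij}-F_{\omega_k}(d)|\le\gamma/2$, where $d=(\sigma_l(j)-\sigma_l(i))_{l\ge k}$. Replacing the coordinates of $d$ larger than $D_0^2$ in absolute value by $\pm\infty$ changes $F_{\omega_k}(d)$ by at most $4KL^2\exp(-D_0^2/(2L))\le\gamma/2$. So $G_p$ contains every pair at distance $p$ in $\sigma_k$. Conversely, if a vector $e$ puts $(i,j)$ in $G_p$, then $|F_{\omega_k}(e)-F_{\omega_k}(d)|\le3\gamma/2\le2^{-D_1^A}$. Lemma~\ref{lem:robust} gives
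\begin{equation}\label{eq:arcs}
\sigma_k(j)-\sigma_k(i)\in\{p,1-p\}\qquad\text{for all }(i,j)\in G_p .
\end{equation}
In particular, all degrees are at most two. Algorithm~\ref{alg:thread} enumerates the true first $p+q$ items of $\sigma_k$. From this start it reconstructs $\sigma_k$, since the item in position $x-p$ has out-neighbors only in position $x$ and possibly in the earlier position $x-2p+1$. The ranking $\sigma_k$ passes the test in line 4. Any $\tau$ that passes this test equals $\sigma_k$, by \eqref{eq:arcs} and Lemma~\ref{lem:three}. This completes the induction, and by \eqref{eq:fit} the final test of Algorithm~\ref{alg:main} succeeds.

\medskip\noindent\textbf{Running time.}
There are $2^{O_K(D_0)}$ choices in line 2 of Algorithm~\ref{alg:main}. For each, building the graphs costs $D_0^{O(K)}Q^2$ operations. Algorithm~\ref{alg:thread} examines at most $Q\,2^{2D_1}$ candidates at cost $O(Q)$ each. The total is $O(M)+2^{O_K(D_0)}Q^2$. Since $D_0\le L^{O_K(1)}$ and $L\ge2$, the theorem follows. \qed

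\section{Proof for Theorem~\ref{thm:lower}}
We combine Fano's inequality with moment matching, which \citet{liu18} also use for lower bounds. Implied constants depend only on $K$.

Let $m=\lfloor\sqrt Q\rfloor$. For $s\in[m]$, \emph{swap $s$} exchanges the items $sm-1$ and $sm$. In model $0$, the components with odd $k$ have the identity ranking, and those with even $k$ have all $m$ swaps applied. Model $s$ is obtained from model $0$ by toggling swap $s$ in every component.

Consider a pair $i<j$ and put $x=j-i$. Its signed distance in each of these rankings is within $2$ of $x$. All dispersions lie in $[1/4,1/3]$. There $h_\phi(d+1)\le\frac23h_\phi(d)$, so the inversion probability $h_\phi(d)-h_\phi(d+1)$ is at least $4^{-d}/3$. Hence both outcomes for the pair have probability $\Omega(4^{-x})$. By \eqref{eq:g}, the probability that $j$ wins under any one of these rankings is analytic in $\phi$ and is $O(x\,0.4^x)$ on the complex disc $|\phi|\le0.4$.

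Now compare the probability that $j$ wins in models $s$ and $0$.
\begin{itemize}
\item If the pair avoids swap $s$, the difference is zero.
\item If it meets swap $s$ and no other swap, the difference is $\sum_k(-1)^{k-1}a_kf(\phi_k)$, where $f(\phi)$ is the effect of that swap. This is a finite difference of order $K-1$ with step $\Delta$. By Cauchy's estimate it is $O(\Delta^{K-1}x\,0.4^x)$.
\item If it meets swap $s$ and another swap, then $x\ge m-1$ and the difference is $O(x\,0.4^x)$.
\end{itemize}
For each $x$, at most four pairs meet swap $s$. So for one user, the $\chi^2$ divergence of model $s$ from model $0$ is
\[
O(Q^{-2})\Bigl(\Delta^{2K-2}\sum_{x\ge1}x^2\,0.64^x+\sum_{x\ge m-1}x^2\,0.64^x\Bigr)=O(\Delta^{2K-2}Q^{-2})
\]
for large $Q$. The same bound holds for the Kullback--Leibler divergence. For $s$ uniform in $[m]$, the mutual information between $s$ and the data is therefore $O(M\Delta^{2K-2}Q^{-2})$. The reference rankings determine $s$. By Fano's inequality, success with probability $1/2$ requires this information to be at least $\frac12\log m-\log2$, which proves the theorem. \qed

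\end{document}
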